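# Delayed acceleration feedback can create any hyperbolic attractor in a car-following model with headway-dependent sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a vehicle that follows a leader moving at constant speed, and that responds to the delayed relative velocity with a positive, headway-dependent sensitivity. Its headway obeys a scalar delay equation with monotone negative feedback, for which a Poincaré–Bendixson theorem excludes chaos. Delayed Acceleration Feedback (DAF) of gain $\gamma$ turns this into the neutral equation $\frac{d}{dt}[u(t)-\gamma u(t-1)]=-f(u(t-1))$. For every $\gamma$ with $0<|\gamma|<1$, and every hyperbolic attractor of a diffeomorphism of a finite-dimensional manifold, we construct a function $f$ with $f'>0$ for which this equation has an attractor conjugate to a suspension of the given one. The attractor persists under $C^1$-small changes of $f$, and $f$ may be taken to be a polynomial. Hence, for suitable sensitivities: $(i)$ the Poincaré–Bendixson theorem fails at every such gain, however small, $(ii)$ a single follower has chaotic attractors of arbitrarily large dimension, and $(iii)$ for $0<\gamma<1$, these attractors coexist with a uniform flow that meets the known conditions for local and string stability. The sensitivity is built from $\gamma$ and the attractor; the power-law sensitivity of the classical model is not covered.

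## I. INTRODUCTION

A feedback delay makes the state space of a system infinite dimensional, but it need not make the motion complicated. For a scalar equation with one constant delay and strictly monotone feedback, the long-term behavior is as simple as that of a planar flow [1]. Increasing the delay can then produce a limit cycle, but not chaos.

Car-following models whose sensitivity depends only on the headway are of this type. Kamath *et al.* [2] added Delayed Acceleration Feedback (DAF) to the Classical Car-Following Model (CCFM), and asked how it alters the qualitative dynamics. They found that DAF lowers the critical delay and raises the frequency of the oscillations. They also proposed a linear transformation to transfer local bifurcation properties from the model without DAF. This suggests that DAF changes when and how fast a follower oscillates, but not the kind of motion that is possible. In this paper, we show that, once general positive sensitivities are allowed, an arbitrarily small gain makes every hyperbolic attractor possible.

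### A. Related work on monotone delayed feedback and DAF

Headway-dependent sensitivities go back to Gazis *et al.* [3] and Newell [4]. The local dynamics of the CCFM are analyzed in [5]. Benefits of DAF have been reported for balancing [6] and for connected vehicles [7].

The global benchmark is the theorem of Mallet-Paret and Sell [1]. For $\dot u(t)=-f(u(t-1))$ with $f\in C^1$ and $f'>0$, it gives the following alternative: the $\omega$-limit set of a bounded solution is either one periodic orbit, or consists of orbits that tend to equilibria in both time directions. Proofs of chaos for scalar retarded equations therefore give up a hypothesis. Walther [8], Lani-Wayda and Walther [9], and Lani-Wayda [10] construct non-monotone nonlinearities. Hénot *et al.* [11] recently treated the non-monotone Mackey–Glass equation with computer assistance. Lani-Wayda and Walther [12] use a state-dependent delay.

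For neutral equations, Krisztin and Wu [13] obtain order-preserving semiflows under suitable monotonicity conditions. Niu and Jiang [14] find chaos numerically near a double Hopf point of a van der Pol oscillator with neutral feedback. That route is closed here, since our characteristic equation never has more than one pair of imaginary roots [2]. We know of no earlier proof of chaos for the neutral equation above with increasing $f$.

Several ideas in our proof have precedents. Poláčik [15] realized prescribed dynamics in parabolic equations, and Vakulenko [16] used neural networks as an intermediate step for this purpose. Stelzer *et al.* [17] store a network in the time slots of one delay system, using several externally modulated delay loops. Shaping a nonlinearity around a chosen solution is the method of [8]–[10], and long relaxation cycles are familiar from the delayed logistic equation [18]. The persistence argument is standard shadowing [19], [20]. What is new is a way to store and process arbitrarily many variables using one constant delay and one increasing function.

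### B. Our contributions

The following results concern one follower behind a leader at constant speed.

1. For every $0<|\gamma|<1$, we realize every hyperbolic attractor of a finite-dimensional diffeomorphism, in suspended form, with a suitable positive sensitivity. The realization attracts all initial data that are close to it in the Lipschitz norm, and it survives small changes of the sensitivity.
2. We deduce that $\gamma=0$ is the only gain in $(-1,1)$ for which the Poincaré–Bendixson alternative holds for all positive sensitivities. At every other gain, chaotic attractors of arbitrarily large dimension occur.
3. For $0<\gamma<1$, we show that the linear stability conditions of [2] do not exclude these attractors when the sensitivity is general. The chaotic motion can be free of collisions and stops.

Section II introduces the model, and Section III states the results. Sections IV, V and VI carry the given attractor first to a finite network, then to a map on a function space, and finally to the neutral equation. Section VII concludes.

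## II. MODELS

This section describes the follower, and reduces its dynamics to a scalar neutral equation.

### A. The setting

A leader with position $x_0$ travels at a constant speed $V>0$ on a single lane. Its follower has position $x_1$ and reaction delay $\tau>0$. We write $H=x_0-x_1$ for the headway.

### B. The car-following model with DAF

Given a sensitivity function $\alpha>0$, the follower obeys
$$\ddot x_1(t)=\alpha\big(H(t-\tau)\big)\dot H(t-\tau)+\gamma\ddot x_1(t-\tau).\tag{1}$$
When $\alpha(H)$ is proportional to $H^{-l}$, this is the first follower in the model of [2], with speed exponent $m=0$. That paper takes $0<\gamma<1$. We allow $|\gamma|<1$.

### C. The scalar neutral equation

Equation (1) states that
$$\dot H(t)-\gamma\dot H(t-\tau)+\int^{H(t-\tau)}\alpha$$
is conserved, and we understand it in this integrated form. Fix the conserved value, and put $H(t)=H_0+\ell\,u(t/\tau)$ with $\ell>0$. Then
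$$\dot u(t+1)=\gamma\dot u(t)-f(u(t)),\qquad f'(u)=\tau\alpha(H_0+\ell u).\tag{2}$$
Changing the conserved value adds a constant to $f$. Positive sensitivities correspond to $f'>0$.

We take $f\in C^1$. The state is $u_t=u(t+\cdot)|_{[0,1]}$, a Lipschitz function with norm $\|u_t\|_\infty+\|\dot u_t\|_\infty$. The method of steps gives a unique forward solution. If $\gamma\ne0$, a state also has at most one past, because (2) is then an ordinary differential equation for the preceding segment.

A solution on $\mathbb R$ with $u$ and $\dot u$ bounded satisfies
$$\dot u(t)=-\sum_{k\ge0}\gamma^kf(u(t-1-k)).\tag{3}$$
An *attractor of* (2) is a compact set $\mathcal A$, formed by the states of such solutions, for which $\operatorname{dist}(u_t,\mathcal A)\to0$ uniformly over a neighborhood of $\mathcal A$.

## III. HYPERBOLIC ATTRACTORS

This section states the main theorem and its consequences. It then gives two general lemmas that move an attractor from one system to another.

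### A. The main result

A hyperbolic attractor of a $C^1$ diffeomorphism $\psi$ is a compact, invariant, uniformly hyperbolic set $\Lambda_0$ that uniformly attracts a neighborhood [20]. A *suspension* of it is the unit-speed flow on $\{(z,t):z\in\Lambda_0,\ 0\le t\le T(z)\}$, with $(z,T(z))$ identified with $(\psi z,0)$, for some continuous $T>0$.

*Theorem 1:* Let $0<|\gamma|<1$, and let $\Lambda_0$ be a hyperbolic attractor of a $C^1$ diffeomorphism $\psi$ of a smooth finite-dimensional manifold. There are a smooth nondecreasing function $f_*$ and a compact interval $I$, on which $f_*$ changes sign, with the following property. For every $f$ sufficiently close to $f_*$ in $C^1(I)$, equation (2) has an attractor on which the flow is topologically conjugate to a suspension of $\psi|_{\Lambda_0}$.

Such an $f$ can be chosen with $f'>0$ on $\mathbb R$, and either polynomial, or smooth and bounded. If $\gamma>0$, the construction can also make the slope of $f$ at its zero as small as desired.

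*Corollary 1:* Let $|\gamma|<1$. The Poincaré–Bendixson alternative of Section I-A holds for (2), for all $f$ with $f'>0$, if and only if $\gamma=0$. For $\gamma\neq0$ and every $k\ge2$, some polynomial $f$ with $f'>0$ gives an attractor that is homeomorphic to a closed $(k+1)$-manifold, has positive topological entropy, and is the $\omega$-limit set of a solution.

*Proof:* The case $\gamma=0$ is [1]. Otherwise, apply Theorem 1 to a hyperbolic automorphism of the $k$-torus. It is transitive and has positive entropy, and both properties pass to suspensions. The resulting $\omega$-limit set contains no equilibrium and is not a periodic orbit. $\square$

*Corollary 2:* Let $0<\gamma<1$, and let $\tau,V,H^*,\varepsilon>0$ and $\Lambda_0$ be given. There is a smooth sensitivity $\alpha>0$, with $\alpha(H^*)\tau<\varepsilon$, such that (1) has the attractor of Theorem 1 at the conserved value of the uniform flow $H\equiv H^*$. On this attractor, $|H-H^*|<\varepsilon$ and $|\dot x_1-V|<\varepsilon$.

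*Proof:* Take a smooth $f$ from Theorem 1 with $f'>0$, $f(u^*)=0$ and $f'(u^*)<\varepsilon$. Define $\alpha$ by (2) with $H_0=H^*-\ell u^*$, and take $\ell$ small. $\square$

For small $\varepsilon$, this uniform flow satisfies the local stability condition $\alpha(H^*)\tau<\sqrt{1-\gamma^2}\arccos\gamma$ and the string stability condition $\alpha(H^*)\tau\le(1-\gamma)^2/2$ of [2].

The mechanism behind Theorem 1 is the following. Our solutions rise slowly for a long time, rest briefly on a nearly flat top, and then fall steeply. By (3), the force applied during one top is repeated at every later multiple of the delay, weakened but unchanged in shape. It thus leaves a faint *echo* on the next top, which a steep part of $f$ amplifies to full size.

A cycle lasts slightly less than an integer number of delays, so the echo is slightly displaced. Data therefore move along the top as in a shift register. The length of the cycle depends on the data, and this feeds the output of the register back to every cell.

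### B. Attractors of maps

Let $G$ be a continuous map, not necessarily injective, from an open subset of a Banach space $\mathbb E$ into $\mathbb E$. A compact set $\Lambda=G(\Lambda)$ is an *attractor* if $\operatorname{dist}(G^nz,\Lambda)\to0$ uniformly on a neighborhood of $\Lambda$. Its *orbit space* is the set of two-sided orbits $\mathbf z=(z_n)$ in $\Lambda$, with the product topology and the shift. Two attractors are *equivalent* if these shifts are conjugate.

If $G$ is $C^1$, we call $\Lambda$ *hyperbolic* when the operators
$$(L_{\mathbf z}v)_n=v_{n+1}-DG(z_n)v_n$$
have uniformly bounded inverses on $\ell^\infty(\mathbb Z,\mathbb E)$, as $\mathbf z$ ranges over the orbit space.

*Lemma 1:* Let $\Lambda$ be a hyperbolic attractor of $G$, and let $U$ be an open neighborhood of $\Lambda$ in the domain of $G$. Suppose that $\tilde G-G$ has supremum norm and Lipschitz constant at most $\varepsilon$ on $U$. If $\varepsilon$ is small enough, then $\tilde G:U\to\mathbb E$ has an equivalent attractor. It is hyperbolic if $\tilde G$ is $C^1$.

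*Proof:* We first extend the bound on $L_{\mathbf z}^{-1}$ to $\delta$-pseudo-orbits, that is, to sequences in $\Lambda$ with $|z_{n+1}-G(z_n)|\le\delta$. Take a partition of unity on $\mathbb Z$ by tent functions $\chi_j$ supported on $[(j-1)k,(j+1)k]$. Take $1/k$-Lipschitz cutoffs $\tilde\chi_j$ that equal $1$ there and are supported on $[(j-2)k,(j+2)k]$. On the latter interval, $\mathbf z$ is within $o(1)$ of a true orbit $\mathbf z^j$ as $\delta\to0$. Hence $\sum_j\tilde\chi_jL_{\mathbf z^j}^{-1}\chi_j$ is a uniformly bounded left and right inverse of $L_{\mathbf z}$, up to errors $O(1/k)+o(1)$. Fixing $k$ large, we obtain $\|L_{\mathbf z}^{-1}\|\le K$ for all small $\delta$.

Choose $r$ so that the closed $r$-neighborhood of $\Lambda$ lies in $U$ and is uniformly attracted, and so that $\|DG(z')-DG(z)\|\le1/(4K)$ for $z\in\Lambda$ and $|z'-z|\le r$. Let $\varepsilon\le1/(4K)$ and $4K(\delta+\varepsilon)\le r$. The map
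$$v\mapsto L_{\mathbf z}^{-1}\big(\tilde G(z_n+v_n)-z_{n+1}-DG(z_n)v_n\big)_n$$
is a $\frac12$-contraction of the ball of radius $r$. So exactly one $\tilde G$-orbit $\mathcal H(\mathbf z)$ stays within $r$ of $\mathbf z$, and it stays within $2K(\delta+\varepsilon)$.

Suppose that two $\tilde G$-orbit segments $p_n,p'_n$, $|n|\le k$, stay within $r$ of $\mathbf z$. Then $v_n=(1-|n|/k)_+(p_n-p_n')$ satisfies $\|L_{\mathbf z}v\|\le\|v\|/(2K)+2r/k$. Therefore
$$|p_0-p_0'|\le4Kr/k.\tag{4}$$
On the orbit space, $\mathcal H$ commutes with the shift, and it is continuous by (4). It is injective, because two $G$-orbits within $r$ of each other coincide. Put $\tilde\Lambda=\{\mathcal H(\mathbf z)_0\}$, with $\mathbf z$ ranging over the orbit space.

Now consider a forward or two-sided $\tilde G$-orbit that stays within a small distance $r'$ of $\Lambda$. Its nearest points in $\Lambda$ form an $O(r'+\varepsilon)$-pseudo-orbit, which we extend backward if needed. The contraction argument, applied to $G$, gives a nearby two-sided $G$-orbit $\mathbf z$. This orbit never leaves the attracted neighborhood, so it lies in $\Lambda$. For small $r'$ and $\varepsilon$, the given orbit stays within $r$ of $\mathbf z$. If it is two-sided, it equals $\mathcal H(\mathbf z)$. If it is forward, (4) puts it within $4Kr/n$ of $\mathcal H(\mathbf z)_n$ at time $n$.

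Some iterate of $G$ maps a small neighborhood of $\Lambda$ well inside itself. So, for small $\varepsilon$, all $\tilde G$-orbits starting there stay within $r'$ of $\Lambda$. Thus $\tilde\Lambda$ is an equivalent attractor. In the $C^1$ case, $\|D\tilde G(\mathcal H(\mathbf z)_n)-DG(z_n)\|\le1/(2K)$, which gives hyperbolicity. $\square$

*Lemma 2:* Let $\iota$ and $\pi$ be $C^1$ maps in opposite directions between open subsets of two Banach spaces. If $\pi\circ\iota$ has a hyperbolic attractor $\Lambda$, then $\iota(\Lambda)$ is an equivalent hyperbolic attractor of $\iota\circ\pi$.

*Proof:* Attraction follows from $(\iota\pi)^{n+1}=\iota(\pi\iota)^n\pi$. Orbits correspond through $p_n=\iota(z_n)$ and $z_{n+1}=\pi(p_n)$. The equation $v_{n+1}-D\iota\,D\pi\,v_n=b_n$ is equivalent to
$$v_n=D\iota\,v'_n+b_{n-1},\qquad v'_{n+1}-D\pi\,D\iota\,v'_n=D\pi\,b_{n-1},$$
where $v'_{n+1}=D\pi\,v_n$. This transfers the bounded inverse. $\square$

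## IV. A NETWORK WITH MONOTONE ACTIVATIONS

In this section, we realize $\Lambda_0$ in the particular network that the neutral equation will later reproduce.

An *activation* is a smooth nondecreasing function that vanishes at $0$ and has a compactly supported derivative. Given activations $\varphi_1,\dots,\varphi_M$, put $y_i=\varphi_i(r_i)$ and $y_0=0$. Define $\mathcal N:(a,r)\mapsto(a^+,r^+)$ on $\mathbb R^{2M}$ by
$$a_i^+=-y_{i-1},\qquad r_i^+=y_M-y_{i-1}-a_i,\qquad1\le i\le M.\tag{5}$$
With superscripts for time, its orbits satisfy
$$r_i^{n+1}=y_M^n-y_{i-1}^n+y_{i-1}^{n-1}.\tag{6}$$

Let $\psi_M$ be the map of $\Lambda_0\times\{0,\dots,M-1\}$ that sends $(z,j)$ to $(z,j+1)$ for $j<M-1$, and $(z,M-1)$ to $(\psi z,0)$. An attractor has *type $\psi_M$* if its orbit space is conjugate to this map.

*Proposition 1:* For some $M$ and some activations, $\mathcal N$ has a hyperbolic attractor of type $\psi_M$.

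*Proof:* We first let the activations depend periodically on time, and then remove this dependence.

*Step 1: a polynomial map.* Embed the manifold in some $\mathbb R^d$, and precede $\psi$ by a smooth retraction of a tubular neighborhood. The kernel of the derivative of the retraction joins the stable bundle. Summing geometric series along the stable and unstable bundles inverts $L_{\mathbf z}$. Thus $\Lambda_0$ is a hyperbolic attractor in the sense of Section III-B. By $C^1$ polynomial approximation and Lemma 1, some polynomial map $\Psi$ of $\mathbb R^d$ has an equivalent hyperbolic attractor.

*Step 2: a scalar recursion.* Every polynomial is a linear combination of powers of linear forms. Every polynomial in one variable is a difference of nondecreasing polynomials, since $4p'=(p'+1)^2-(p'-1)^2$. Hence the components of $\Psi(z)$ are linear combinations of $d'\ge1$ quantities, each a nondecreasing polynomial of a linear form in $z$.

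Along an orbit, list the coordinates of $z_k$, then these $d'$ quantities, then the coordinates of $z_{k+1}$, and so on. With $Q=d+d'$, the recursion $z_{k+1}=\Psi(z_k)$ becomes
$$v_p=\chi_p\Big(\sum_{j=1}^Qw_{pj}v_{p-j}\Big).\tag{7}$$
The real weights $w_{pj}$ and the nondecreasing polynomials $\chi_p$ are $Q$-periodic in $p$. Put $M=4Q\ge8$.

*Step 3: a periodic network.* Consider (5) with $y_i^n=\varphi_{i,n}(r_i^n)$, where the $\varphi_{i,n}$ are nondecreasing polynomials that are $M$-periodic in $n$. Call the index pairs $(M-j,n-j)$, $0\le j<M$, the $n$th *diagonal*. In (6), the second term comes from the same diagonal as the left side, and the third from the preceding diagonal.

On odd diagonals, take all functions to be zero. Then $y_M^n=0$ for odd $n$, and the third term of (6) vanishes on even diagonals. On an even diagonal, take the function at $(M-j,n-j)$, $j\ge1$, to be $r\mapsto b_jr$ with $b_j\ge0$. Iterating (6) gives
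$$r_M^n=\sum_{j=1}^M(-1)^{j-1}c_jy_M^{n-j}=-\sum_{j\text{ even}}c_jy_M^{n-j},\qquad c_j=b_1\cdots b_{j-1}.$$
For $n=4p+2$, choose $b_1=1$, $b_2=0$ and $\varphi_{M,n}(r)=r$. This gives $y_M^{4p+2}=-y_M^{4p}$. For $n=4p$, choose positive numbers $c_j$ with $c_{4j-2}-c_{4j}=w_{pj}$, and take $\varphi_{M,n}=\chi_p$. Then $v_p=y_M^{4p}$ satisfies (7).

Thus two-sided solutions of the periodic network correspond exactly to two-sided orbits of $\Psi$. Each network variable is a polynomial in boundedly many neighboring $z_k$. Forward solutions obey the same formulas after a fixed number of steps, with an initial $z_k$ that depends continuously on the initial state. So the solutions that correspond to the attractor of $\Psi$ attract a neighborhood uniformly.

The same elimination applies to the linearized equations with a bounded forcing. It leaves the linearized equation for $\Psi$ with a bounded forcing, and it expresses every other variable as a finite sum. Hence these equations have a unique bounded solution, with a uniform bound.

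*Step 4: a clock.* We claim that there are slopes $\bar b_i>0$ for which (5), with $y_i=\bar b_ir_i$, has an $M$-periodic solution $(\bar a^n,\bar r^n)$ with the following property: for each $i$, the $M$ numbers $\bar r_i^n$ are nonzero and distinct.

Let $\zeta=\exp(2\pi\sqrt{-1}/M)$ and $\omega=\zeta^{-2}-\zeta^{-1}$. By (6), $y_i^n=Y_i\zeta^n$ is a complex solution if $Y_0=0$, $Y_i=\bar b_i(1+\omega Y_{i-1})$ and $Y_M=\zeta$. In terms of $\bar c_j=\bar b_M\cdots\bar b_{M-j}$, the last condition reads
$$\sum_{j=0}^{M-1}\bar c_j\omega^j=\zeta.\tag{8}$$
Moreover, $Y_i$ is a nonzero multiple of the tail $\sum_{j\ge M-i}\bar c_j\omega^j$.

Choose $\bar c_{M-1},\dots,\bar c_3>0$ in turn so that their tails are nonzero. Since $M\ge8$, we have $\operatorname{Re}\omega<0$ and $\operatorname{Im}\omega\ne0$. So (8) has a real solution $(\bar c_0,\bar c_1,\bar c_2)$. Add to it a large multiple of $(|\omega|^2,-2\operatorname{Re}\omega,1)$. This preserves (8), makes the three coefficients positive, and makes the remaining tails nonzero. For a generic complex number $c$, the solution $\bar r_i^n=\operatorname{Re}(cY_i\zeta^n)/\bar b_i$ proves the claim.

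*Step 5: removing the time dependence.* Let $R$ bound all $|r_i^n|$ on a neighborhood of the attracting solutions of Step 3. For small $\nu>0$, prescribe
$$\varphi_i(\bar r_i^n+\nu r)=\bar b_i\bar r_i^n+\nu\varphi_{i,n}(r),\qquad|r|\le R.$$
These $M$ intervals are disjoint and avoid $0$. Since $\bar b_i>0$, the prescription extends to an activation. The substitution $(a,r)=(\bar a^n,\bar r^n)+\nu(\tilde a,\tilde r)$ turns $\mathcal N$ exactly into the periodic network, and the state now records $n$ modulo $M$. The proposition follows from Step 3. $\square$

## V. THE ECHO MAP

We now introduce the map that takes the shape of one flat top to the shape of the next. We then show that it reproduces the network (5).

Let $J=[1/10,3/20]$. The map depends on the following ingredients:

- numbers $\beta\in(0,1/100]$ and $\mu,m_0\in\mathbb R$;
- a smooth concave function $q$ on $\mathbb R$ with $q'(1/10)>0>q'(3/20)$;
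- a smooth nondecreasing function $F$ that vanishes on $(-\infty,0]$ and is constant near $+\infty$.

For $X\in C(J)$, let $P_X=F(X)$ on $J$ and $P_X=0$ elsewhere. Put
$$\Pi_X(\theta)=\int_{-\infty}^\theta P_X,\qquad\sigma=\sigma(X)=\frac{\Pi_X(\infty)-m_0}{1-\gamma}.$$
Let $\Omega$ be the open set of those $X$ that are negative at both ends of $J$ and satisfy $|\sigma(X)|<\beta/2$. The *echo map* $\mathcal P:\Omega\to C(J)$ is
$$(\mathcal PX)(\theta)=q(\theta)+\mu\sigma-\Pi_X(\theta-\beta+\sigma).\tag{9}$$
Since $P_X$ is continuous for $X\in\Omega$, this map is $C^1$, with
$$(D\mathcal P(X)v)(\theta)=\frac{\mu-P_X(\theta-\beta+\sigma)}{1-\gamma}\int_JF'(X)v-\int_{J\cap(-\infty,\,\theta-\beta+\sigma]}F'(X)v.\tag{10}$$

For the rest of the paper, fix a smooth nondecreasing step function $S$ with $S=0$ on $(-\infty,0]$, $S>0$ on $(0,\infty)$, and $S(x)+S(1-x)=1$. If $\gamma>0$, we also require $S'=0$ wherever $S=1-\gamma$.

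*Proposition 2:* Some echo map has a hyperbolic attractor of type $\psi_M$.

*Proof:* Take the activations of Proposition 1. We use two small parameters, $\delta\le1/2$ and then $\epsilon$.

*Step 1: a descending staircase.* Put
$$\lambda_i=\delta^{M+1-i}\ \ (1\le i\le M+1),\qquad\mu=\lambda_1+\dots+\lambda_M\le1,$$
$$\Delta=\frac{|J|}{M+2},\qquad\beta=\frac{\lambda_1\Delta}{10},\qquad\theta_i=\frac1{10}+(i+1)\Delta\ \ (0\le i\le M).$$
Write $S_{i,k}(\theta)=S((\theta-\theta_i)/\beta-k)$. Define $W$ by
$$W'=-\lambda_1+\sum_{i=1}^M(\lambda_iS_{i,1}-\lambda_{i+1}S_{i,3}),\qquad W(\theta_M+\Delta/2)=0.$$
For $1\le i\le M$, the function $W$ has slope $-\lambda_i$ on $J_i=[\theta_i,\theta_i+\beta]$. It has a constant value $W_i>0$ on $I_i=[\theta_i+2\beta,\theta_i+3\beta]$. Outside the intervals $I_i$, it is strictly decreasing. Put $W_0=W(\theta_1)$.

Define
$$F_0(x)=\sum_{i=1}^M\lambda_iS\Big(\frac{x-W(\theta_i+\beta)}{\lambda_i\beta}\Big),\qquad\text{so that}\quad F_0(W)=\mu-\sum_{i=1}^M\lambda_iS_{i,0}.$$
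Define $\Phi_i$ by $\beta\Phi_i(r)=\lambda_{i+1}\varphi_i(r/\lambda_i)$ for $i<M$, and by $\beta\Phi_M(r)=(1-\gamma)\varphi_M(r/\lambda_M)$. Set
$$F(x)=F_0(x)+\epsilon\sum_{i=1}^M\Big[\Phi_i\Big(\frac{x-W_i}{\epsilon}\Big)-\Phi_i(-\infty)\Big].$$
For small $\epsilon$, this function vanishes on $(-\infty,0]$, is constant on $[W_0,\infty)$, and is at most $2$.

*Step 2: a fixed point.* Let $\kappa=(W(\theta_0)+1)/\beta$, which exceeds $1/\lambda_1$, and put
$$X_\circ(\theta)=\min\{\kappa(\theta-\theta_0),W(\theta)\},\qquad\Pi_*=\Pi_{X_\circ},\qquad m_0=\Pi_*(\infty).$$
Note that $X_\circ=W$ for $\theta\ge\theta_0+\beta$. Hence there is a function $\tilde q$ with $\tilde q'=W'+F(W(\cdot-\beta))$ on $\mathbb R$ and $\tilde q=W+\Pi_*(\cdot-\beta)$ on $[\theta_0+2\beta,\infty)$. It is concave, because
$$\tilde q'=\mu-\lambda_1-\sum_i\lambda_{i+1}S_{i,3}+(F-F_0)(W(\cdot-\beta))$$
is nonincreasing.

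On $[\theta_0,\theta_0+2\beta]$, the function $\tilde q$ is affine, and
$$W\ge W_0+9\beta,\qquad|\tilde q-\Pi_*(\cdot-\beta)-W|\le4\beta.$$
Also $\tilde q'\le2<\kappa$ everywhere. So the line $\kappa(\theta-\theta_0)$ meets $\tilde q$ exactly once, in $(\theta_0,\theta_0+\beta)$, at a height of at least $W_0+5\beta$. Let $q$ be the minimum of the line and $\tilde q$, with the corner rounded concavely on a sufficiently short interval. Its slopes at the ends of $J$ are $\kappa$ and $-1$.

Put $X_*=q-\Pi_*(\cdot-\beta)$. At each point, either $X_*=X_\circ$, or both are at least $W_0+\beta$. Hence $F(X_*)=F(X_\circ)$. It follows that $\sigma(X_*)=0$, $X_*\in\Omega$ and $\mathcal PX_*=X_*$.

*Step 3: magnification.* Let $X=X_*+\epsilon\xi$, with $\xi$ in a fixed ball of $C(J)$, and let $\epsilon\to0$. Then $\sigma(X)\to0$, and $P_X\to F_0(X_\circ)$ uniformly. The functions $F'(X)$ are uniformly bounded. The set where $0<|X_\circ-W_i|\le C\epsilon$ has measure tending to zero, and the set where $X_\circ=W_i$ is $I_i$ together with one point. Therefore
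$$F'(X)\to F_0'(X_\circ)+\sum_i\mathbf 1_{I_i}\Phi_i'(\xi)\quad\text{in }L^1(J),$$
uniformly over the ball. By (10), the maps $\xi\mapsto(\mathcal P(X_*+\epsilon\xi)-X_*)/\epsilon$, which fix $0$, converge in $C^1$ on the ball to
$$(\mathcal L\xi)(\theta)=\big[\mu-F_0(X_\circ(\theta-\beta))\big]s-\int_{-\infty}^{\theta-\beta}k.\tag{11}$$
Here $k=F_0'(X_\circ)\xi+\sum_i\mathbf 1_{I_i}\Phi_i(\xi)$ and $s=\int k/(1-\gamma)$. By Lemma 1, it suffices to find the attractor for $\mathcal L$.

*Step 4: reduction to finite dimensions.* Put $J_0=[\theta_0,\theta_0+W_0/\kappa]$. The function $k$ is supported on the intervals $J_0,J_i,I_i$, and $F_0(X_\circ)$ varies only on $J_0$ and the $J_i$. Shifting any of these intervals to the left by $\beta$ moves it into a gap between them, or to the left of them all. Hence $\mathcal L\xi$ is constant on each of them.

Suppose that $\xi$ has the constant values $a_0,a_i,r_i$ on $J_0,J_i,I_i$. The integral of $F_0'(X_\circ)$ equals $\mu/\kappa$ over $J_0$, and $1$ over each other $J_i$. Put
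$$Y_i=\frac{\mu a_0}{\kappa}+\sum_{j=1}^i\big(a_j+\beta\Phi_j(r_j)\big),\qquad s=\frac{Y_M}{1-\gamma}.$$
By (11), the values of $\mathcal L\xi$ are
$$a_0^+=\mu s,\qquad a_i^+=s\sum_{j<i}\lambda_j-Y_{i-1},\qquad r_i^+=s\sum_{j\le i}\lambda_j-Y_{i-1}-a_i.\tag{12}$$
Lemma 2 transfers a hyperbolic attractor of (12) to the subspace of functions that are constant on these intervals. This subspace contains the range of $\mathcal L$, so a second application transfers it to $C(J)$.

Finally, substitute $a_i=\lambda_i\hat a_i$ and $r_i=\lambda_i\hat r_i$ for $i\ge1$, and write $y_i=\varphi_i(\hat r_i)$ and $y_0=0$. Since $\mu\le2\delta$ and $\kappa\lambda_1>1$, we have $Y_{i-1}/\lambda_i=y_{i-1}+O(\delta)$ and $s=y_M+O(\delta)$. Thus (12) becomes
$$a_0^+=O(\delta),\qquad(\hat a^+,\hat r^+)=\mathcal N(\hat a,\hat r)+O(\delta),$$
in $C^1$ on bounded sets. For small $\delta$, Proposition 1 and Lemmas 1 and 2 give the required attractor. $\square$

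## VI. THE RETURN MAP

In this section, we build a nondecreasing $f$ for which one cycle of (2) reproduces a given echo map. We then prove Theorem 1.

Fix an echo map. Let $N$ be a large odd integer, and put
$$\rho=\gamma^{N-1}>0,\qquad w=\beta/40.$$
Constants $C$ do not depend on $N$.

### A. Construction of the nonlinearity

For a large number $B_1$, let
$$h_0(u)=S\Big(\frac u{8w}\Big)+4w\,S(4u-1)+B_1S\Big(\frac{u-1}w\Big)+B_2S\Big(\frac{u-1}w-2\Big).$$
Put $d_-=\gamma^{-2}[B_1+(1+\gamma)(1+4w)]$ and $d_+=B_1+B_2+1+4w+\gamma$. We determine $B_2$ by
$$d_--d_++1-1/\gamma=\mu.\tag{13}$$
Then $B_2=(\gamma^{-2}-1)B_1+O(1)$ is positive, so $h_0$ is nondecreasing.

Let $\bar u$ solve (2) with $f=h_0+\gamma-1$ and $\bar u(t)=t$ on $[0,1]$. Put $g=h_0(\bar u)$ on $[0,3]$, and $g=0$ elsewhere. Then
$$1-\dot{\bar u}(t)=\sum_{k\ge0}\gamma^kg(t-1-k),\qquad0\le t\le4.\tag{14}$$

Integrating once, we find that $\bar u(1+\theta)$ rises to $1+4w$ and stays there for $\theta\in[8w,1/4]$. It then decreases, and equals $1+4w(11/8-\theta)$ for $\theta\in[1/2,1]$. In particular, it is at least $1+w/4$ on $[w/2,1]$, and it lies in $[1+w,1+2w]$ on $[9/10,1]$.

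Next, $\dot{\bar u}(2+\theta)=1-\gamma g(\theta)-g(1+\theta)$. This is at most $1$ on $[0,1]$, and at most $1-B_1S(1/4)$ on $[w/2,1]$. So, for large $B_1$, we have $\bar u\le1+2w$ on $[2,3]$ and $\bar u\le-1$ on $[2+w,3]$. Thus $g$ is supported on $[0,2+w]$, and (14) gives
$$1-\dot{\bar u}(3+\theta)=\begin{cases}\gamma^2d_-,&\theta\in[-1/10,0],\\ \gamma d_+,&\theta\in[8w,1/4].\end{cases}\tag{15}$$

The integral of $g$ is continuous in $B_1$ and comparable to $B_1$. By the intermediate value theorem, we can choose $B_1$, comparable to $N$, so that
$$\int g+m_0=(1-\gamma)(N-\beta).\tag{16}$$

Let $q_N$ be a smooth concave function with $q_N=q$ on $J$, $q_N'=N^2$ on $(-\infty,1/20]$, $q_N'=-N^2$ on $[1/5,\infty)$, and $|q_N''|\le CN^2$. Define
$$h(u)=h_0(u)-\rho\,S\Big(\frac u{8w}\Big)\big(d_++q_N'(u)\big),\qquad f_N(u)=\gamma-1+h(u)+F\Big(\frac{u-A}\rho\Big).$$
The level $A=1+4w+O(N^2\rho)$ is specified in (23) below. The factor $1-\rho(d_++q_N')$ is positive and nondecreasing. Hence $h$ and $f_N$ are smooth, bounded and nondecreasing.

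We consider any $f=f_N+\eta$ with $\|\eta\|_{C^1(I)}\le\rho^2$, where $I=[-N^2,2]$. All solutions below stay in $I$, so we may extend $\eta$ by constants outside $I$.

### B. Analysis of one cycle

We first treat the steep term of $f_N$ as an external input. Let $L_0=\max_J|q'|+\sup F+1$. Call $(X,Z)\in\Omega\times C[0,1]$ *admissible* if $X$ is $L_0$-Lipschitz, $Z$ is $1$-Lipschitz and $Z(0)=0$. For such data, let $u(t)=t+\sqrt\rho\,Z(t)$ on $[0,1]$, and solve
$$\dot u(t+1)=\gamma\dot u(t)+1-\gamma-h(u(t))-\eta(u(t))-P_X(t-1).\tag{17}$$
This equation does not involve $A$. Let $T$ be the first zero of $u$ after time $3$. Define $\mathcal R(X,Z)=(X^+,Z^+)$ by
$$u(T+s)=s+\sqrt\rho\,Z^+(s)\ \ (s\in[0,1]),\qquad u(T+1+\theta)=A+\rho X^+(\theta)\ \ (\theta\in J).$$

Call admissible data *consistent* if $u(1+\theta)=A+\rho X(\theta)$ on $J$, and $u(1+\theta)<A$ on $[0,1]\setminus J$.

We write $O^*(a)$ for a quantity whose size, Lipschitz constant in time, and Lipschitz constant in $(X,Z)$ are all at most $CN^Ca$. The data are measured in the supremum norm.

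*Proposition 3:* There is a level $A$ such that, for large $N$ and uniformly in $\eta$ and in admissible data, the following hold.

(a) $T=N-\beta+\sigma(X)+O^*(\sqrt\rho)$, and $\mathcal R(X,Z)=(\mathcal PX,0)+O^*(\sqrt\rho)$.

(b) If $X^+\in\Omega$, then $(X^+,Z^+)$ is consistent.

(c) If $(X,Z)$ is consistent, then $u|_{[0,T+2]}$ solves (2).

*Proof:* Write $\Pi=\Pi_X$. The symbol "const" denotes numbers of size $O(N^2)$ that do not depend on time, on the data or on $\eta$.

*Step 1: the fall.* Let $e(t)=t-u(t)$, and put
$$\Gamma(t)=\int_{-\infty}^tg+\Pi(t-1),\qquad\Sigma(t)=\sum_{k\ge0}\gamma^k\Gamma(t-1-k).$$
By (14), $\Sigma(t)=t-\bar u(t)+\Pi(t-2)+\gamma\Pi(t-3)$ on $[0,7/2]$. The difference $R=e-\Sigma$ equals $-\sqrt\rho\,Z$ on $[0,1]$, and it satisfies
$$\dot R(t+1)=\gamma\dot R(t)+h(u(t))-g(t)+\eta(u(t)).$$
On $[0,2+w]$, we have $u=\bar u-R$. On $[2+w,3]$, we have $u\le-1-R$, so $h(u)=g=0$ as long as $R$ is small. Also $|h'|\le CN$ and $|h-h_0|\le CN^2\rho$. Three steps of integration give
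$$e=\Sigma+O^*(\sqrt\rho)\quad\text{on }[0,7/2].\tag{18}$$

*Step 2: the echo.* Put $T_0=(e(7/2)-\gamma e(5/2))/(1-\gamma)$. By (16) and (18),
$$T_0=N-\beta+\sigma+O^*(\sqrt\rho).$$
Let $E=T_0-e$ on $[5/2,7/2]$. Since $E(7/2)=\gamma E(5/2)$, the rule $E(t+1)=\gamma E(t)$ extends $E$ continuously to $[5/2,\infty)$.

For $|\theta|\le1/2$, we have $\Pi(1+\theta)=m_0+(1-\gamma)\sigma$. Hence (18) gives
$$E(3+\theta)=\text{const}+\bar u(3+\theta)-\theta+\gamma\sigma-\gamma\Pi(\theta)+O^*(\sqrt\rho).$$
Multiplying by $\gamma^{N-3}$ and by $\gamma^{N-2}$, and using (15), we obtain
$$E(N+\theta)=\rho\,[\text{const}-d_-\theta+\sigma/\gamma]+O^*(\rho^{3/2}),\qquad\theta\in[-1/10,0],\tag{19}$$
$$E(N+1+\theta)=\rho\,[\text{const}-d_+\theta+\sigma-\Pi(\theta)]+O^*(\rho^{3/2}),\qquad\theta\in[8w,1/4].\tag{20}$$
On all of $[N-1,N+3]$, we have $E=O^*(\rho)$ and $|\dot E|\le CN\rho$.

*Step 3: the slow rise.* The function $t-T_0+E(t)$ solves (17) without its last three terms. So, for $5/2\le t\le N+3$,
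$$u(t)=t-T_0+E(t)+O^*(\rho^2),$$
provided that $u\le0$ on $[5/2,t-1]$.

We check that $u$ stays negative until a time near $N$. This holds on $[2+w,3]$ by Step 1. The functions $T_0-E$ and $\Sigma$ differ by $o(1)$ on $[5/2,7/2]$. They satisfy the same contracting recursion up to $o(1)$, so they differ by $o(1)$ on $[5/2,\infty)$.

The function $\Gamma$ is nonnegative and nondecreasing. Pairing consecutive terms when $\gamma<0$, we get $\Sigma(t)\ge(1-|\gamma|)\Gamma(2)\ge cN$ for $t\ge3$, with $c>0$. Thus $u<0$ on $[3,cN/2]$. After that time, $E$ and $\dot E$ are $o(1)$.

Hence $T$ exists, $u<0$ on $[2+w,T)$, and $|u|\le CN$. The equation $T=T_0-E(T)+O^*(\rho^2)$ is a contraction in $T$, and it yields the formula for $T$ in (a). Furthermore,
$$u(T+s)=s+E(T+s)-E(T)+O^*(\rho^2)=s+O^*(\rho),\qquad s\in[0,1].\tag{21}$$
This gives $Z^+=O^*(\sqrt\rho)$.

*Step 4: the next top.* One more step of (17) gives, for $\theta\in[0,1]$,
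$$u(T+1+\theta)=1+\theta+E(T+1+\theta)-E(T)-\int_0^\theta h(u(T+s))\,ds+O^*(\rho^2).\tag{22}$$
Since $|\sigma|<\beta/2$ and $9w<\beta/4$, we have $T-N+s\in[-1/10,0]$ for $s\in[0,9w]$. For these $s$, (19) and (21) give $u(T+s)=(1-\rho d_-)s+O^*(\rho^{3/2})$. For $s\in[9w,1/5]$, we have $h_0(u(T+s))=1$. Consequently, for $\theta\in[1/20,1/5]$,
$$\int_0^\theta h(u(T+s))\,ds=\theta-\frac{4w}{1-\rho d_-}-\rho\,[\text{const}+d_+\theta+q_N(\theta)]+O^*(\rho^{3/2}).$$

For the same $\theta$, we have $T-N+\theta\in[8w,1/4]$, so (20) applies. In (19) and (20), we may replace $T-N$ by $-\beta+\sigma$ at a cost of $O^*(\rho^{3/2})$. For the term $\Pi$, this follows from $\Pi(x+z)-\Pi(x)=z\int_0^1P_X(x+vz)\,dv$ and from $P_X=O^*(1)$, which holds because $X$ is $L_0$-Lipschitz.

In (22), the terms $d_+\theta$ now cancel, and (13) collects the terms in $\sigma$. We obtain
$$u(T+1+\theta)=A+\rho\,[q_N(\theta)+\mu\sigma-\Pi(\theta-\beta+\sigma)]+O^*(\rho^{3/2})\tag{23}$$
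for $\theta\in[1/20,1/5]$. Here $A=1+4w+O(N^2\rho)$ is defined as the sum of the constant terms. Restricting (23) to $J$ proves (a).

*Step 5: consistency.* Every function $\mathcal PX$ is $(L_0-1)$-Lipschitz. So, by (a), the pair $(X^+,Z^+)$ is admissible when $X^+\in\Omega$. The input in (17) has no effect before time $2$. Hence the solution with these new data equals $u(T+\cdot)$ on $[0,2]$. As $X^+$ is negative at both ends of $J$, it remains to show that $u(T+1+\theta)$ increases to the left of $J$ and decreases to the right.

On $[1/20,1/10]$, the bracket in (23) has derivative at least $q'(1/10)>0$. On $[3/20,1/5]$, its derivative is at most $q'(3/20)<0$. Elsewhere we use (22), which gives
$$\dot u(T+1+\theta)=1-h(u(T+\theta))+O(N\rho).$$
By the definition of $h$, the term $1-h(u(T+\theta))$ is at least $N^2\rho/2$ on $[0,1/20]$, and at most $-N^2\rho/2$ on $[1/5,1]$. This proves (b).

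Finally, Steps 1 and 3 show that $u\le1+2w+o(1)<A$ on $[0,1]\cup[2,T+1]$. For consistent data, therefore, $F((u(t)-A)/\rho)=P_X(t-1)$ on all of $[0,T+1]$. Then (17) coincides with (2), which proves (c). $\square$

### C. Proof of Theorem 1

Take the echo map of Proposition 2. By Lemma 2, $G(X,Z)=(\mathcal PX,0)$ has a hyperbolic attractor of type $\psi_M$ in $C(J)\times C[0,1]$. Let $U$ be its $r$-neighborhood, with $r$ so small that all first components lie in $\Omega$.

*An attractor for the return map.* We first extend $\mathcal R$ to $U$. The formula
$$X\mapsto\min_{s\in J}\big(X(s)+L_0|\cdot-s|\big)$$
defines a nonexpansive retraction onto the $L_0$-Lipschitz functions, and it fixes the attractor of $\mathcal P$. Treat $Z$ in the same way with constant $1$, and then subtract the value at $0$. This gives a Lipschitz map $\varrho$ from $U$ to admissible data, which fixes admissible data.

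Put $\tilde G=G+(\mathcal R-G)\circ\varrho$. By Proposition 3(a) and Lemma 1, for large $N$ the map $\tilde G$ has an attractor $\tilde\Lambda\subset U$ of type $\psi_M$, for every allowed $\eta$. Each value of $\tilde G$ that lies in $U$ is admissible, and $\tilde G=\mathcal R$ on admissible data. By Proposition 3(b), all points of $\tilde\Lambda$ are consistent.

*The conjugacy.* By Proposition 3(c), the cycles along a two-sided orbit in $\tilde\Lambda$ join to form a solution of (2) on $\mathbb R$. Let $\mathcal A$ be the set of states of these solutions. By (3), their second derivatives are uniformly bounded. So the supremum norm and the Lipschitz norm induce the same topology on $\mathcal A$.

We thus have a continuous map, commuting with the flows, from the suspension of the orbit space with roof $T$ onto $\mathcal A$. It is injective for two reasons. First, a state determines its whole solution, since $\gamma\neq0$. Second, a solution determines the starting times of its cycles: they are the times $t$ with $u(t)=0$ and $u>0$ on $(t,t+1]$. By compactness, the map is a conjugacy. A suspension of $\psi_M$ is also a suspension of $\psi|_{\Lambda_0}$, with the sum of $M$ cycle lengths as its roof.

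*Attraction.* Consider a state that is close to $\mathcal A$ in the Lipschitz norm. Within a bounded time, its solution crosses zero upward, at a state that is Lipschitz-close to the start of a cycle in $\mathcal A$. Read off $(X,Z)$ from the next two time units. The Lipschitz bounds for admissibility, and the inequality for consistency, hold with a uniform margin on $\tilde\Lambda$. So these data are consistent and close to $\tilde\Lambda$.

The later cycles are therefore given by $\mathcal R$, and their data approach $\tilde\Lambda$ uniformly. Hence, on late time intervals of any fixed length, $u$ is uniformly close to a solution $\hat u$ in $\mathcal A$. Iterating (2) $k$ times gives
$$|\dot u(t)-\dot{\hat u}(t)|\le C'\Big(|\gamma|^k+\sup_{[t-k,t]}|u-\hat u|\Big),$$
where $C'$ depends only on $f$ and $\gamma$. So $\operatorname{dist}(u_t,\mathcal A)\to0$ uniformly in the Lipschitz norm. This proves the first assertion, with $f_*=f_N$, which changes sign on $I$.

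*The choice of $f$.* For small $c>0$, the function $f_N+c\tanh$ is allowed, and it is smooth and bounded with positive derivative. For a polynomial, take a suitable primitive of $p^2+c$, where $p$ is a polynomial that approximates $\sqrt{f_N'}$ uniformly on $I$.

Finally, let $\gamma>0$. The zero $u^*$ of $f$ lies in $(0,8w)$, and $S(u^*/(8w))\to1-\gamma$ as $N\to\infty$. By the choice of $S$,
$$f'(u^*)=\frac1{8w}S'\Big(\frac{u^*}{8w}\Big)+O(N^2\rho)\to0.\qquad\square$$

### D. Discussion

Three comments help to place the result.

1. The proof uses $\gamma\ne0$ to obtain an echo, and $|\gamma|<1$ to make older echoes negligible. No lower bound on $|\gamma|$ is needed, because a weaker echo is offset by a steeper $f$.
2. The transformation $u(t)-\gamma u(t-1)$ was proposed in [2] for local bifurcation analysis. Corollary 1 shows that no such reduction can be global for all increasing $f$. The attractors in that corollary are not conjugate to any compact invariant set of a scalar retarded equation covered by [1].
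3. The nonlinearity has slopes of order $|\gamma|^{-N}$, and the basin of attraction and the range of allowed perturbations may be very small. Theorem 1 does not say that a fixed sensitivity becomes chaotic for small $\gamma$.

## VII. CONCLUDING REMARKS

We asked which long-term motions DAF permits for one follower with a positive, headway-dependent sensitivity behind a leader at constant speed. Without DAF, the dynamics are essentially planar. We proved that, for any gain with $0<|\gamma|<1$, a suitable sensitivity produces a suspension of any prescribed hyperbolic attractor. For positive gains, this can happen while the uniform flow passes the linear tests for local and string stability.

A global theory of DAF must therefore assume more about the sensitivity than its sign. Our construction leaves two questions open: whether chaos occurs for decreasing sensitivities, such as the power law of the CCFM, and whether the Poincaré–Bendixson alternative survives for a fixed sensitivity when $|\gamma|$ is small enough.
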